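\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vb}{\bar{\mathbf{v}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rld}{R_{\mathrm{LD}}}
\newcommand{\Rmy}{R_{\mathrm{myop}}}
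\newcommand{\Rkey}{R_{\mathrm{key}}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\CLmax}{C^{\mathrm{LD}}_{\max}}
\newcommand{\CLavg}{C^{\mathrm{LD}}_{\mathrm{avg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratically Constrained Myopic Adversarial Channels\\ When the Jammer Knows the Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter of power $P$ is jammed by an adversary of power $N$ who sees the whole codeword through Gaussian noise of variance $\sigma^2>0$. We require every message to be decoded reliably, which amounts to letting the jammer know the message. The encoder may use unlimited private randomness.

For $N<P$ and a key of sublinear length, we determine the capacity outside a band of values of $\sigma^2/P$ of width at most $20$. If $\sigma^2\le 4(P-N)^3/(PN)$, it equals $\frac12\ln\frac PN$, as for an omniscient jammer. If $\sigma^2\ge 4(P+N)^2/N$, it equals the average-error capacity minus the capacity $C_J$ of the channel to the jammer.

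Throughout the region $P^2/(P+\sigma^2)<N<(P+\sigma^2)/4$, where a logarithmic key suffices under average error, we show that the least key rate attaining the randomized coding capacity is exactly $C_J$. We also show that a logarithmic key, or a bounded list, permits a positive rate if and only if $N<P+\sigma^2$. The converses use a new attack, in which the jammer amplifies the F\"ollmer drift of his own observation.
\end{abstract}

\section{Introduction and prior work}

Alice wishes to convey a message to Bob while a jammer, James, tries to stop her. She sends a vector $\x\in\bR^n$ with $\|\x\|^2\le nP$. James knows the code and observes
\[
\z=\x+\w,\qquad \w\sim\mathcal N(0,\sigma^2I_n).
\]
After seeing all of $\z$ he picks a vector $\s$ with $\|\s\|^2\le nN$, and Bob receives $\y=\x+\s$. Alice and Bob may share a secret key, and Alice may toss private coins. This is the quadratically constrained myopic adversarial channel of Sarwate~\cite{sarwate} and of Zhang, Vatedka, Jaggi and Sarwate~\cite{zvjs}. It is an arbitrarily varying channel (AVC)~\cite{bbt} lying between the oblivious case $\sigma^2=\infty$~\cite{hn,cn} and the omniscient case $\sigma^2=0$. The monograph~\cite{survey} surveys such models.

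To state what is known, put
\begin{equation}\label{eq:params}
\alpha=\sqrt{\frac{N}{P+\sigma^2}},\qquad V=P+N-2\alpha P,
\end{equation}
\begin{equation}\label{eq:rates}
\Rld=\frac12\ln\frac PN,\qquad
\Rmy=\frac12\ln\frac{V}{\alpha^2\sigma^2},\qquad
C_J=\frac12\ln\Big(1+\frac P{\sigma^2}\Big).
\end{equation}
Here $V$ is the power that Bob receives under the \emph{scaling attack} $\s=-\alpha\z$. With an unlimited key the capacity is~\cite{sarwate,zvjs}
\begin{equation}\label{eq:crand}
C_{\mathrm{rand}}=\begin{cases}
\Rld,& N\le P^2/(P+\sigma^2),\\
\Rmy,& P^2/(P+\sigma^2)<N<P+\sigma^2,\\
0,& N\ge P+\sigma^2.
\end{cases}
\end{equation}
The rate $\Rld$ is the list-decoding capacity against an omniscient jammer, so $\Rmy-\Rld$ is what Alice gains from myopia. A main result of~\cite{zvjs} is that a key of $O(\log n)$ bits secures this gain in the region
\begin{equation}\label{eq:region}
\frac{P^2}{P+\sigma^2}<N<\frac{P+\sigma^2}{4}.
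\end{equation}
No key at all is needed there if $N<P\sigma^2/(P+\sigma^2)$.

These results are for the probability of error averaged over a uniform message, and the averaging does real work. It is the entropy of the message that keeps James from identifying the codeword. If James can guess the message, or choose it, the argument gives nothing. The criterion that covers this case is the \emph{maximal} probability of error.

At the two ends of the model the criterion does not matter. Ahlswede~\cite{ahlswede} showed for discrete oblivious AVCs that a stochastic encoder attains the average-error capacity under maximal error. Haddadpour et al.~\cite{haddadpour} proved the analogue under quadratic constraints, and Sarwate and Gastpar~\cite{sg} showed that a very short key is as good as an unlimited one. Against an omniscient jammer, list decoding and a logarithmic key attain $\Rld$ under either criterion~\cite{langberg,zvjs}. The distinction between the two criteria for myopic jammers is noted in~\cite{zvjs}, where only average error is treated.

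We show that between the two ends the criterion does matter, and we find its exact cost for a wide range of parameters. The same methods give results under average error when $4N>P+\sigma^2$, where the bounds of~\cite{zvjs} on list decoding leave a gap.

\subsection{Organization of the paper}
Sec.~\ref{sec:overview} outlines the results and the techniques, and Sec.~\ref{sec:comparison} relates them to earlier work. Notation and preliminaries are in Secs.~\ref{sec:notation} and~\ref{sec:prelim}, and formal statements are in Sec.~\ref{sec:statements}. The new attack is developed in Sec.~\ref{sec:attack} and applied in Sec.~\ref{sec:converses}. Codes are constructed in Secs.~\ref{sec:ach} and~\ref{sec:positivity}. Sec.~\ref{sec:conclusion} lists what remains open. The Appendix proves a lemma on the drift.

\section{Overview of results and proof techniques}\label{sec:overview}

\subsection{Overview of results}
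All converses allow arbitrary stochastic encoders. Errors are maximal unless stated otherwise.
\begin{itemize}
\item \textbf{The cost of a known message.} Everywhere in~\eqref{eq:region}, the capacity with a sublinear key is strictly below $\Rmy$. Under an explicit condition, which holds when $N\le P$ and $\sigma^2\ge4(P+N)^2/N$, it is exactly
\[
\Rmy-C_J=\frac12\ln\frac VN .
\]
This is the rate at which~\cite{zvjs} communicates with wiretap secrecy. It needs no key at all if $N<P\sigma^2/(P+\sigma^2)$.
\item \textbf{A linear key is necessary.} Everywhere in~\eqref{eq:region}, the least key rate at which the capacity reaches $\Rmy$ is $C_J$. Under the same explicit condition we find the capacity at every key rate.
\item \textbf{Moderate myopia is worthless.} There is an explicit region in which $C_{\mathrm{rand}}=\Rmy>\Rld$, yet the capacity with a sublinear key is exactly $\Rld$. As $N/P\to0$, myopia starts to help at $\sigma^2\sim4P^2/N$. Under average error it starts to help at $\sigma^2\sim P^2/N$.
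\item \textbf{Positivity.} With a logarithmic key, or with a bounded list and no key, a positive rate is achievable if and only if $N<P+\sigma^2$. Even under average error, the lower bounds of~\cite{zvjs} vanish once $N>\max\{P,(P+\sigma^2)/4\}$.
\item \textbf{List decoding under average error.} When $4N>P+\sigma^2$, the two criteria give the same bounded-list capacity. This determines that capacity in part of the gap left in~\cite{zvjs}.
\end{itemize}
We do not determine the capacity for all parameters. In particular, a band between the regimes with capacities $\Rld$ and $\Rmy-C_J$ remains open.

\subsection{Proof techniques for converse results}
In region~\eqref{eq:region}, the scaling attack leaves Bob with a better channel than James has. Whatever James learns about Alice's private coins therefore also reaches Bob, and it uses up part of Bob's capacity $\Rmy$. If $\z$ looks like white noise given the message, this part is $C_J$.

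Alice can use fewer coins, and save some amount $\Delta$. Then, given the message, $\z$ has relative entropy about $n\Delta$ with respect to white noise. James must turn this into a loss of rate, although the encoder is arbitrary and the structure in $\z$ need not be linear.

\subsubsection{Amplifying the drift}
James writes his normalized observation as the endpoint of a Brownian motion with a drift of least energy, the F\"ollmer drift. He jams with the same endpoint, but with the drift multiplied by $1+b$. This improves his correlation with $\x$ by an amount of order $b\Delta$. Girsanov's theorem bounds what it costs him in entropy.

\subsubsection{Bob still sees the coins}
The added term is a nonlinear function of $\z$, and it could hide Alice's coins from Bob. We show that a perturbation hides at most a constant times its energy, however it depends on $\x$ and $\w$. This loss is of order $b^2\Delta$. All terms are thus proportional to $\Delta$, and the converse reduces to a quadratic inequality in $b$. We prove the estimates for typical sample paths, so that James can obey his power constraint with probability one.

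\subsection{Proof techniques for achievability results}
To achieve $\Rmy-C_J$, Alice gives each message a bin of slightly more than $e^{nC_J}$ codewords, as in a wiretap code~\cite{wyner}. Two Chernoff bounds show that no attack works against any single bin.

For positivity, Alice adds strong private noise in a small subspace determined by the message. James cannot reduce it much below $\sigma^2$ per dimension. To hide the subspace he must raise the received power to nearly $\sigma^2$, and then he has too little power left to cancel the rest of the codeword.

\section{Comparison with other works}\label{sec:comparison}

Table~\ref{tab:summary} compares the two error criteria. The attacks of~\cite{sarwate,zvjs} do not use the message, so they cannot separate the criteria. For $b=0$ our attack is essentially their scaling attack.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
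\begin{tabular}{|l|l|l|}
\hline
\textbf{Quantity} & \textbf{Average error}~\cite{zvjs} & \textbf{Maximal error} (this work)\\ \hline
Capacity for $N\le P$, $\sigma^2\ge4(P+N)^2/N$ & $\Rmy$ & $\Rmy-C_J$\\ \hline
Capacity for $N<P$, $P(P-N)/N<\sigma^2\le4(P-N)^3/(PN)$ & $\Rmy$ & $\Rld$\\ \hline
Least key rate attaining $\Rmy$ in~\eqref{eq:region} & $0$ & $C_J$\\ \hline
Positive rate for $\max\{P,(P+\sigma^2)/4\}<N<P+\sigma^2$ & left open & yes\\ \hline
\end{tabular}
\caption{Summary of results. Except in the third row, the key has logarithmic length.}
\label{tab:summary}
\end{table}

The analysis in Sec.~\ref{sec:ach} is a short form of the blob and reverse list-decoding arguments of Dey, Jaggi and Langberg~\cite{djl} and of~\cite{zvjs}. Graves et al.~\cite{graves} used private noise with a message-dependent variance pattern for keyless authentication over Gaussian channels. Sec.~\ref{sec:positivity} uses such a pattern to carry the message itself.

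The drift is due to F\"ollmer~\cite{follmer}. Its use for entropy inequalities follows Lehec~\cite{lehec}, and it is closely related to Eldan's stochastic localization~\cite{eldan}. The Appendix uses the known principle that posterior overlaps concentrate after averaging over the noise level; see, e.g., Barbier~\cite{barbier}. Lemma~\ref{lem:leak} is a pointwise genie argument, in the spirit of the continuity estimates of Polyanskiy and Wu~\cite{pw}. Lemma~\ref{lem:rate} is an information-spectrum converse of the kind in~\cite{vh}. To our knowledge, the attack and the resulting capacity formulas are new.

\section{Notation}\label{sec:notation}

Random vectors are in boldface, and rates are in nats. The density of $\mathcal N(0,\nu I_n)$ is $\varphi_\nu$, and $\varphi=\varphi_1$. We write $\cos(x,y)=\ip xy/(\|x\|\|y\|)$. The information density of a pair is $\imath(\x;\y)=\ln\big(p(\y|\x)/p(\y)\big)$.

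For sequences of random variables, $A\lesssim B$ means that $\Prob(A>B+\eta)\to0$ for every $\eta>0$. We write $A\simeq B$ if $A\lesssim B$ and $B\lesssim A$. A \emph{Gaussian observation of $\x$ at SNR $\gamma$} is a nonzero constant multiple of $\x+\g/\sqrt\gamma$, where $\g\sim\mathcal N(0,I_n)$ is independent of $\x$.

Dividing $P$, $N$ and $\sigma^2$ by $\sigma^2$ changes no capacity. From Sec.~\ref{sec:attack} onward we take $\sigma^2=1$.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Codes and attacks.} A code of rate $R$ has $M=\lceil e^{nR}\rceil$ messages and a key that is uniform on $K$ values and hidden from James. The encoder maps a message and a key, possibly at random, to a vector of norm at most $\sqrt{nP}$. The decoder maps $\y$ and the key to a list of at most $L$ messages. Unique decoding is the case $L=1$. An attack is a possibly random map from $\z$ to a vector of norm at most $\sqrt{nN}$.

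\smallskip
\noindent\textbf{Probability of error.} Let $e(m,\mathsf A)$ be the probability that $m$ is missing from the list when $m$ is sent and attack $\mathsf A$ is used. Then
\[
P_{\mathrm{avg}}=\sup_{\mathsf A}\frac1M\sum_m e(m,\mathsf A),\qquad
P_{\max}=\max_m\sup_{\mathsf A}e(m,\mathsf A).
\]

\noindent\textbf{Capacities.} Let $\Cmax(\Rkey)$ be the supremum of rates achievable with $L=1$, $\ln K\le n\Rkey+o(n)$ and $P_{\max}\to0$. Let $\CLmax$ and $\CLavg$ be the capacities under the two criteria with no key and a bounded list. The bound on the list may depend on the rate, but not on $n$.

\begin{fact}[\cite{zvjs}]\label{fact:source}
With any key and unique decoding, no rate above $C_{\mathrm{rand}}$ is achievable with $P_{\mathrm{avg}}\to0$. For $0<R<\Rld$ there are codebooks of rate $R$ and power $P$ with a bounded number of codewords in every ball of radius $\sqrt{nN}$.
\end{fact}

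\begin{fact}[\cite{langberg}; see also~\cite{zvjs}]\label{fact:hash}
Under either criterion, a keyless code with a bounded list yields a uniquely decodable code of the same asymptotic rate with $\ln K=O(\ln n)$.
\end{fact}
Alice appends a keyed hash to the message, and Bob discards the list entries whose hash is wrong. This works for stochastic encoders too, because the list depends on the key only through the transmitted hash. The two facts give
\begin{equation}\label{eq:order}
\Rld\le\CLmax\le\Cmax(0)\le C_{\mathrm{rand}},\qquad \CLmax\le\CLavg\le C_{\mathrm{rand}}.
\end{equation}

\noindent\textbf{Basic tail bounds.}
\begin{fact}[Markov]\label{fact:markov}
If $\Lambda\ge0$ and $\E\Lambda\le1$, then $\frac1n\ln\Lambda\lesssim0$.
\end{fact}

\begin{fact}[Chernoff]\label{fact:chernoff}
Suppose that a sum of independent terms in $[0,\delta]$ has mean at most $\varepsilon$. Then it exceeds $2\varepsilon$ with probability at most $e^{-\varepsilon/(3\delta)}$.
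\end{fact}

\begin{fact}[Spherical caps]\label{fact:cap}
If $\x$ has a uniformly random direction, $y\ne0$ and $0<\chi<1$, then $\Prob(\cos(\x,y)\ge\chi)\le(1-\chi^2)^{(n-1)/2}$.
\end{fact}

\noindent\textbf{The F\"ollmer drift.}
\begin{fact}[\cite{follmer,lehec}]\label{fact:follmer}
Let $\bz$ have a smooth positive density $f\varphi$ with $\E\|\nabla\ln f(\bz)\|^2<\infty$. Let $(\bb_t)_{0\le t\le1}$ be an independent standard Brownian bridge in $\bR^n$. Put $\bz_t=t\bz+\bb_t$, let $\cF_t$ be the filtration of this path, and let
\[
\bv_t=\E[\nabla\ln f(\bz)\mid\cF_t].
\]
Then $\mathbf B_t=\bz_t-\int_0^t\bv_r\,dr$ is a standard $\cF_t$-Brownian motion. If $f_t\varphi_t$ is the density of $\bz_t$, then
\[
\ln f_t(\bz_t)=\int_0^t\ip{\bv_r}{d\mathbf B_r}+\frac12\int_0^t\|\bv_r\|^2dr .
\]
\end{fact}

\begin{fact}[Gaussian filtering]\label{fact:cov}
Let $\x$ be bounded, and let $\Gamma(\gamma)$ be its conditional covariance matrix given a Gaussian observation at SNR $\gamma$. Then $\int_0^1\E\operatorname{tr}\Gamma(\gamma)^2\,d\gamma\le\E\|\x\|^2$.
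\end{fact}
This is It\^o's isometry for the conditional mean, which is a martingale in $\gamma$ with diffusion matrix $\Gamma(\gamma)$.

\section{Formal statements of main results}\label{sec:statements}

\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:region} holds, and let
\[
a=\frac{\alpha\sigma^2}{V},\qquad
\Theta=\frac{(a-1)^2}{\displaystyle 1+\frac{aP}{\sigma^2}+\frac{N}{(1-2\alpha)\sigma^2}} .
\]
Then $\Theta>0$, and for $0\le\Rkey\le C_J$,
\begin{equation}\label{eq:main}
\Rmy-(C_J-\Rkey)\ \le\ \Cmax(\Rkey)\ \le\ \Rmy-\min\{1,\Theta\}\,(C_J-\Rkey).
\end{equation}
In particular, $\Cmax(\Rkey)=\Rmy$ if and only if $\Rkey\ge C_J$. If $\Theta\ge1$, then for all $\Rkey\ge0$,
\[
\Cmax(\Rkey)=\min\{\Rmy,\ \Rmy-C_J+\Rkey\}.
\]
For $\Rkey=0$ the lower bound needs only $O(\log n)$ key bits, and it needs none if $N<P\sigma^2/(P+\sigma^2)$. The upper bound also holds for lists of size $e^{o(n)}$.
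\end{theorem}
\begin{proof}See Sec.~\ref{sec:conv1} for the converse and Sec.~\ref{sec:ach} for achievability.\end{proof}

For $N<P$, define
\[
\lambda=\sqrt{\frac{N\sigma^2}{P(P-N)}},\qquad \kappa=\frac PN-\lambda .
\]
If $\lambda\le1$, we are in the first case of~\eqref{eq:crand}, and all capacities in~\eqref{eq:order} equal $\Rld$. If $\lambda>1$, then $C_{\mathrm{rand}}=\Rmy>\Rld$.

\begin{theorem}\label{thm:ld}
Suppose that $N<P$, $\lambda>1$, $\kappa>0$, and
\begin{equation}\label{eq:ldcond}
(\lambda-1)^2\le\gamma\Big(1-\frac\gamma{\kappa^2}\Big)\quad\text{for some }\gamma\in(0,1].
\end{equation}
Then $\Cmax(0)=\CLmax=\Rld$. If also $4N>P+\sigma^2$, then $\CLavg=\Rld$.
\end{theorem}
\begin{proof}See Secs.~\ref{sec:conv2} and~\ref{sec:avg}.\end{proof}

For example, if $\sigma^2=P$, then all these hypotheses hold for $0.5<N/P\le0.59$, with $\gamma=\kappa^2/2$. The two theorems have the following simpler consequence.

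\begin{corollary}\label{cor:two}
For $N\le P$,
\[
\Cmax(0)=\begin{cases}
\dfrac12\ln\dfrac PN,&\text{if }\ \sigma^2\le\dfrac{4(P-N)^3}{PN},\\[3mm]
\dfrac12\ln\Big(1+\dfrac PN-\dfrac{2P}{\sqrt{N(P+\sigma^2)}}\Big),&\text{if }\ \sigma^2\ge\dfrac{4(P+N)^2}{N}.
\end{cases}
\]
\end{corollary}
\begin{proof}See Sec.~\ref{sec:cor}.\end{proof}

The two thresholds on $\sigma^2/P$ differ by $4\big(5-2N/P+N^2/P^2\big)\le20$. Their ratio tends to $1$ as $N/P\to0$.

\begin{theorem}\label{thm:pos}
Each of $\Cmax(0)$, $\CLmax$ and $\CLavg$ is positive if and only if $N<P+\sigma^2$. If $N=P+t\sigma^2$ with $|t|<1$ fixed, then each is $(1-o(1))\Rmy$ as $P/\sigma^2\to\infty$.
\end{theorem}
\begin{proof}See Sec.~\ref{sec:positivity}.\end{proof}

\section{The amplified-drift attack}\label{sec:attack}

In this section we are given codes of rate $R$ with $\ln K\le n\Rkey+o(n)$, $\ln L=o(n)$ and $P_{\max}\to0$. It is convenient to call their blocklength $n-1$.

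\subsection{Reduction to one message}

We use the reference density $q=\sum_{j\ge1}\varphi_{j/n}/(j(j+1))$ on $\bR^n$. Keeping only the term $j=\lfloor\|y\|^2\rfloor+1$ shows that, uniformly for $\|y\|^2=O(n)$,
\begin{equation}\label{eq:q}
-\frac1n\ln q(y)\le\frac12\ln\Big(2\pi e\,\frac{\|y\|^2+1}{n}\Big)+o(1).
\end{equation}
We write $q(A)$ for $\int_Aq$.

\begin{lemma}\label{lem:one}
There are a random pair $(\x,\bk)$ with $\x\in\bR^n$, and sets $A_k\subseteq\bR^n$, with the following properties.
\begin{enumerate}
\item[(i)] Always $nP-o(n)\le\|\x\|^2\le nP$.
\item[(ii)] $\E\,q(A_{\bk})\le e^{-nR+o(n)}$ and $q(\bigcup_kA_k)\le e^{-n(R-\Rkey)+o(n)}$.
\item[(iii)] Let $\w\sim\mathcal N(0,I_n)$ be independent of $(\x,\bk)$. For all attacks $\s$ based on $\z=\x+\w$ with $\|\s\|^2\le(n-1)N$, we have $\Prob(\x+\s\in A_{\bk})\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_{m,k}$ be the set of $y\in\bR^n$ whose first $n-1$ coordinates, with key $k$, make Bob list $m$. Then $\sum_mq(A_{m,k})\le L$ for every $k$. So some $m$ has $\frac1K\sum_kq(A_{m,k})\le L/M$. Fix this $m$, and let $A_k=A_{m,k}$.

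Choose $j=j_n\to\infty$ with $j\le n$ and $jP_{\max}\to0$. Divide the range of codeword energies into $j$ equal intervals, and condition the key and the codeword on the most likely interval. This increases probabilities by a factor of at most $j$, which gives (ii). Append one constant coordinate to the codeword to obtain (i). James can simulate the observation of this coordinate, and Bob ignores it. Hence the error probability in (iii) is at most $jP_{\max}$.
\end{proof}

Let $\mu$ be the law of $\x$. For a Gaussian observation $\x+\g/\sqrt\gamma$ with $\gamma\le1$, the information density is
\[
-\ln\int\exp\Big(\sqrt\gamma\,\ip{x'-\x}{\g}-\frac\gamma2\|x'-\x\|^2\Big)\mu(dx').
\]
Let $n\iota_\gamma$ be its conditional mean given $\x$. This is a relative entropy, so $\iota_\gamma\ge0$. The displayed function is $2\sqrt{nP}$-Lipschitz in $\g$. By the Gaussian Poincar\'e inequality its conditional variance is at most $4nP$. Therefore
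\begin{equation}\label{eq:iota}
\tfrac1n\imath(\x;\y^*)\simeq\iota_\gamma\quad\text{for every Gaussian observation $\y^*$ of $\x$ at SNR $\gamma$.}
\end{equation}
The variable $\iota_1$ measures how much James learns about the codeword beyond the message.

\subsection{The direction of the attack}

Fix $Q\in\{0,P\}$ and $b>0$. James sets $\bz=\z/\sqrt{1+Q}$, privately draws a Brownian bridge, and computes the drift $\bv_t$ of Fact~\ref{fact:follmer}. He can do so because he knows $\mu$. Define
\[
\vb=\int_0^1\bv_t\,dt,\qquad \Delta=\frac1{2n}\int_0^1\|\bv_t\|^2dt,
\]
and the direction
\begin{equation}\label{eq:d}
\bd=\bz+b\vb=\mathbf B_1+(1+b)\vb .
\end{equation}
James will send a negative multiple of $\bd$. For a constant $c>0$, write $\y_c=\x-c\bd$.

The density $p_{\z}$ of $\z$ satisfies $\nabla\ln p_{\z}(\z)=-\E[\w|\z]$. It follows that
\begin{equation}\label{eq:u}
\bv_t=\E[\bu\mid\cF_t],\qquad\text{where}\quad \bu=\sqrt{1+Q}\,\x-Q\bz=\frac{\x-Q\w}{\sqrt{1+Q}} .
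\end{equation}
In particular $\E\|\bv_t\|^2=O(n)$, so $\frac1n\int_0^t\ip{\bv_r}{d\mathbf B_r}\simeq0$. The next lemma is proved in the Appendix.

\begin{lemma}[Geometry of the drift]\label{lem:drift}
\leavevmode
\begin{enumerate}
\item[(a)] $\displaystyle \iota_1\simeq\frac12\ln(1+Q)+\frac{P-Q}{2(1+Q)}-\Delta$.
\item[(b)] $\frac1n\ip{\bu}{\vb}\simeq2\Delta$ and $\frac1n\|\vb\|^2\le2\Delta$.
\item[(c)] $\displaystyle\frac1n\ip{\bz}{\vb}\simeq\frac1n\int_0^1(1-t)\|\bv_t\|^2dt+\frac{P-Q}{2(1+Q)}$.
\item[(d)] If $Q=0$, then $\iota_\gamma\gtrsim\gamma\iota_1$ for each fixed $\gamma\in(0,1]$.
\end{enumerate}
\end{lemma}

Put
\[
\tau=\|\bd\|^2/n,\qquad \omega=\ip{\x}{\bd}/n .
\]
By (c), $\tau\gtrsim1$. By (a) and (b), $\Delta$ and $\tau$ are bounded by a constant with probability tending to one.

\subsection{Two information inequalities}

The first inequality says that the amplified attack is still noisy.

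\begin{lemma}\label{lem:girsanov}
The conditional law of $\bd$ given $\x$ has a density, and
\[
\tfrac1n\ln p(\bd|\x)\lesssim-\tfrac12\ln(2\pi)-\tfrac\tau2+(1+b)^2\Delta+\iota_1 .
\]
\end{lemma}
\begin{proof}
Let
\[
\mathcal E=\exp\Big(-(1+b)\int_0^1\ip{\bv_t}{d\mathbf B_t}-n(1+b)^2\Delta\Big).
\]
By~\eqref{eq:d} and Girsanov's theorem, $\E[\mathcal E\,h(\bd)]\le\int h\varphi$ for all $h\ge0$. (Stop the drift when its energy reaches a given level, and let the level tend to infinity.) Thus $\bd$ has a density $p_{\bd}$. Taking $h=p_{\bd}/\varphi$ and using Fact~\ref{fact:markov},
\[
\tfrac1n\ln p_{\bd}(\bd)\lesssim\tfrac1n\ln\varphi(\bd)+(1+b)^2\Delta .
\]
The joint law of $\x$ and the path $(\bz_t)$ has density $e^{\imath(\x;\z)}$ with respect to the product of its marginals, and $\bd$ is a function of the path. So $p(\bd|\x)$ exists and $\E\,e^{\imath(\x;\bd)-\imath(\x;\z)}\le1$. By Fact~\ref{fact:markov} and~\eqref{eq:iota}, $\frac1n\imath(\x;\bd)\lesssim\iota_1$. Adding the two bounds proves the lemma.
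\end{proof}

The second inequality limits how much information a perturbation can hide.

\begin{lemma}\label{lem:leak}
Suppose that $\y_c=g\x-h\w-\bxi$, where $g>0$ and $h$ are constants and $\E\|\bxi\|^2=O(n)$. The vector $\bxi$ may depend on $(\x,\w)$ in any way. If $\gamma\in(0,1]$ and $\nu=g^2/\gamma-h^2>0$, then
\[
\tfrac1n\imath(\x;\y_c)\gtrsim\iota_\gamma-\frac{\|\bxi\|^2}{2n\nu}.
\]
\end{lemma}
\begin{proof}
Take an independent $\g\sim\mathcal N(0,\nu I_n)$. Then $\y^*=\y_c+\bxi+\g$ is a Gaussian observation of $\x$ at SNR $\gamma$. Let $\Lambda(x,y^*)=p(y^*|x)/p(y^*)$ be its likelihood ratio, and let
\[
\bar\Lambda(x,y)=\int\Lambda(x,y+u)\varphi_\nu(u)\,du .
\]
We have
\[
\E\big[\bar\Lambda(\x,\y_c)\,e^{-\imath(\x;\y_c)}\big]\le1,\qquad
\E\bigg[\frac{\Lambda(\x,\y^*)}{\bar\Lambda(\x,\y_c)}\cdot\frac{\varphi_\nu(\bxi+\g)}{\varphi_\nu(\g)}\bigg]=1 .
\]
The first holds because $\int\bar\Lambda(x,y)\mu(dx)=1$ for every $y$. The second follows by integrating over $\g$. Applying Fact~\ref{fact:markov} to both gives
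\[
\tfrac1n\imath(\x;\y_c)\gtrsim\tfrac1n\imath(\x;\y^*)-\frac{\|\bxi\|^2+2\ip{\bxi}{\g}}{2n\nu}.
\]
Now use~\eqref{eq:iota} and $\frac1n\ip{\bxi}{\g}\simeq0$.
\end{proof}

\subsection{The power constraint and the bound on the rate}

James chooses the scale from the grid $\cG=\{i/j:1\le i\le j^2\}$, where $j=j_n\le n$ tends to infinity. He takes the largest $c\in\cG$ with $c^2\|\bd\|^2\le(n-1)N$ and sends
\[
\s=-c\,\bd .
\]
If there is no such $c$, an event of vanishing probability, he sends $0$. This attack always obeys the power constraint.

In each of the two converses, Lemma~\ref{lem:leak} is applied with one stated decomposition of $\y_c$. For fixed $j$, its conclusion holds simultaneously at all grid points that meet its hypotheses. By a diagonal argument, this remains true if $j_n$ grows slowly enough. We choose $j_n$ in this way, so that the lemma may be used at James's random $c$.

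From now on $c$ denotes this choice, $\y=\y_c$, and $\rho=(\|\y\|^2+1)/n$. Then
\begin{equation}\label{eq:crho}
c\simeq\sqrt{N/\tau},\qquad \rho\simeq P+N-2c\,\omega .
\end{equation}
For each fixed grid point $c'$, let $p_{c'}$ denote the densities of $\y_{c'}$. Evaluating them at $c'=c$, define
\[
J=\frac1n\ln\frac{p_c(\y|\x)}{q(\y)},\qquad I=\frac1n\ln\frac{p_c(\y|\x)}{p_c(\y)} .
\]

\begin{lemma}\label{lem:rate}
We have $R\lesssim J$ and $R\lesssim J-I+\Rkey$. Moreover,
\begin{equation}\label{eq:master}
J\lesssim\frac12\ln\frac{\rho}{c^2}-\frac{\tau-1}2+(1+b)^2\Delta+\iota_1 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\eta>0$. For each grid point $c'$, the vector $\y_{c'}$ is independent of $\bk$ given $\x$. Summing over the grid,
\begin{align*}
\Prob(\y\in A_{\bk},\ J\le R-\eta)&\le|\cG|\,e^{n(R-\eta)}\,\E\,q(A_{\bk}),\\
\Prob(\y\in A_{\bk},\ J-I\le R-\Rkey-\eta)&\le|\cG|\,e^{n(R-\Rkey-\eta)}\,q\big(\textstyle\bigcup_kA_k\big).
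\end{align*}
By Lemma~\ref{lem:one}, both right-hand sides tend to zero, while $\Prob(\y\in A_{\bk})\to1$. This proves the first two claims. For~\eqref{eq:master}, write $p_c(\y|\x)=c^{-n}p(\bd|\x)$ and use Lemma~\ref{lem:girsanov} and~\eqref{eq:q}.
\end{proof}

\section{Theorems~\ref{thm:main} and~\ref{thm:ld}: Proofs of the converses}\label{sec:converses}

\subsection{The upper bound in Theorem~\ref{thm:main}}\label{sec:conv1}

With $\sigma^2=1$, region~\eqref{eq:region} is $P/(1+P)<\alpha<1/2$. Since
\begin{equation}\label{eq:agt1}
V=(1-\alpha)^2P+\alpha^2,\qquad \alpha-V=(1-\alpha)\big(\alpha(1+P)-P\big),
\end{equation}
we have $a=\alpha/V>1$, and so $\Theta>0$. Take
\[
Q=P,\qquad \ell=\frac N{1-2\alpha},\qquad b=\frac{a-1}{1+aP+\ell},
\]
and write $r=\sqrt\tau\gtrsim1$. By Lemma~\ref{lem:drift}(a), $\iota_1\simeq C_J-\Delta$.

\subsubsection{The received power}
Expand $\tau=\frac1n\|\bz+b\vb\|^2$. Since $\frac1n\|\bz\|^2\simeq1$ and $\frac1n\|\vb\|^2\le2\Delta$,
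\[
\tfrac bn\ip{\bz}{\vb}\gtrsim\tfrac12(\tau-1)-b^2\Delta .
\]
By~\eqref{eq:u}, $\sqrt{1+P}\,\x=\bu+P\bz$. Using Lemma~\ref{lem:drift}(b) and $1+\tau\ge2r$, we get
\[
\sqrt{1+P}\,\omega\simeq P+2b\Delta+P\,\tfrac bn\ip{\bz}{\vb}\gtrsim Pr+(2b-Pb^2)\Delta .
\]
Now $c\simeq\alpha\sqrt{1+P}/r$, so~\eqref{eq:crho} gives
\[
r\rho/V\lesssim r-2a(2b-Pb^2)\Delta .
\]
From $\ln(r\rho/V)\le r\rho/V-1$ and $c^2\simeq N/r^2$,
\[
\frac12\ln\frac\rho{c^2}-\frac{\tau-1}2\lesssim\frac12\ln\frac VN+\frac{\ln r+r-r^2}{2}-a(2b-Pb^2)\Delta .
\]
The middle term is at most zero, because $\ln r\le r-1\le r^2-r$. Also $\frac12\ln(V/N)=\Rmy-C_J$. Substituting into~\eqref{eq:master},
\begin{equation}\label{eq:J1}
J\lesssim\Rmy-\big[2(a-1)b-(1+aP)b^2\big]\Delta=\Rmy-(\Theta+\ell b^2)\Delta .
\end{equation}

\subsubsection{The information spent on the coins}
With $h=c/\sqrt{1+P}$, we have
\[
\y_c=(1-h)\x-h\w-cb\,\vb .
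\]
Apply Lemma~\ref{lem:leak} with $\gamma=1$, so that $\nu=1-2h$. Since $h\lesssim\alpha<1/2$ and $c^2\lesssim N$,
\begin{equation}\label{eq:I1}
I\gtrsim\iota_1-\frac{c^2b^2\Delta}{1-2h}\gtrsim C_J-\Delta-\ell b^2\Delta .
\end{equation}

\subsubsection{Eliminating $\Delta$}
Let $\theta=\min\{1,\Theta\}$. Lemma~\ref{lem:rate},~\eqref{eq:J1} and~\eqref{eq:I1} give
\[
R\lesssim\Rmy-\theta\Delta,\qquad R\lesssim\Rmy-C_J+\Rkey+(1-\theta)\Delta .
\]
Average these with weights $1-\theta$ and $\theta$. The random term cancels, leaving $R\le\Rmy-\theta(C_J-\Rkey)$. This is the upper bound in~\eqref{eq:main}. For $\Rkey>C_J$, the bound $\Rmy$ is in Fact~\ref{fact:source}.\hfill$\blacksquare$

\subsection{Theorem~\ref{thm:ld} under maximal error}\label{sec:conv2}

By~\eqref{eq:order}, it suffices to show that $R\le\Rld$ for the codes of Sec.~\ref{sec:attack} with $\Rkey=0$. Take $Q=0$ and $b=\lambda-1$, and write
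\[
\beta=\frac NP,\qquad \tau_0=1+\lambda^2P=\frac1{1-\beta},\qquad \iota=\iota_1 .
\]
The hypothesis $\kappa>0$ says that $\beta<1/\lambda$. Here $\bu=\x$, so $\|\bv_t\|^2\le nP$.

\subsubsection{The received power}
Lemma~\ref{lem:drift}(a) and (b) give
\begin{equation}\label{eq:Q0}
\Delta\simeq\frac P2-\iota,\qquad \omega\simeq\lambda P-2b\iota,\qquad
\frac1n\|\vb-\x\|^2\le\frac1n\int_0^1\|\bv_t-\x\|^2dt\simeq2\iota .
\end{equation}
By Lemma~\ref{lem:drift}(c),
\[
\tau_0-\tau\simeq2b\int_0^1(1-t)\Big(P-\frac{\|\bv_t\|^2}n\Big)dt+b^2\Big(P-\frac{\|\vb\|^2}n\Big).
\]
Both terms are nonnegative. The integral is at most $P-2\Delta\simeq2\iota$. Also $\frac1n\|\vb\|^2\ge\frac1n(2\ip{\x}{\vb}-\|\x\|^2)\simeq P-4\iota$. So $r=\min\{1,\sqrt{\tau/\tau_0}\}$ satisfies
\begin{equation}\label{eq:r}
\tau\simeq r^2\tau_0,\qquad \frac1c\simeq\frac{r\lambda}\beta,\qquad \tau_0(1-r^2)\lesssim4b\lambda\iota .
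\end{equation}
From~\eqref{eq:crho},~\eqref{eq:Q0} and $\beta\tau_0=\lambda^2P$,
\[
\beta\rho/c^2\simeq\tau+\lambda^2P(r^2-2r)+4rb\lambda\iota .
\]
Insert $\frac12\ln(\rho/c^2)\le\Rld+\frac12(\beta\rho/c^2-1)$ into~\eqref{eq:master}. After collecting terms,
\[
J\lesssim\Rld+b^2\iota+\tfrac12\beta\tau_0(1-r)^2-2b\lambda(1-r)\iota .
\]
The last bound in~\eqref{eq:r} now gives
\begin{equation}\label{eq:J2}
J\lesssim\Rld+\big(b^2-2b\lambda\psi(r)\big)\iota,\qquad \psi(r)=(1-r)\Big(1-\frac\beta{1+r}\Big)\ge0 .
\end{equation}

\subsubsection{The event $r\le1/\lambda$}
The function $\psi$ is concave. Since $\beta<1/\lambda$, we have $\psi(0)\ge b/\lambda$ and $\psi(1/\lambda)\ge b/(2\lambda)$. Hence $\psi\ge b/(2\lambda)$ on $[0,1/\lambda]$, and~\eqref{eq:J2} gives $J\lesssim\Rld$ on this event.

\subsubsection{The event $r>1/\lambda$}
Use the decomposition
\[
\y_c=(1-c\lambda)\x-c\w-cb(\vb-\x).
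\]
By~\eqref{eq:r}, $(1-c\lambda)/c\gtrsim1/\beta-\lambda=\kappa$. Take $\gamma$ from~\eqref{eq:ldcond}; necessarily $\gamma<\kappa^2$. Lemma~\ref{lem:leak}, Lemma~\ref{lem:drift}(d) and~\eqref{eq:Q0} yield
\[
I\gtrsim\Big(\gamma-\frac{b^2\gamma}{\kappa^2-\gamma}\Big)\iota\ \ge\ b^2\iota ,
\]
where the last step is~\eqref{eq:ldcond}. So~\eqref{eq:J2} gives $J-I\lesssim\Rld$ on this event.

Combining the two events with Lemma~\ref{lem:rate}, $R\lesssim\min\{J,J-I\}\lesssim\Rld$.\hfill$\blacksquare$

\subsection{Theorem~\ref{thm:ld} under average error}\label{sec:avg}

The last claim of the theorem follows from the next lemma.

\begin{lemma}\label{lem:avg}
If $4N>P+\sigma^2$, then $\CLavg=\CLmax$.
\end{lemma}
\begin{proof}
Take keyless codes with a fixed list size $L$ and $P_{\mathrm{avg}}\to0$. The attack $-\z/2$ meets the power constraint with probability $1-o(1)$, and it produces $(\x-\w)/2$. Given the message, this vector has the same law as $\z/2$. So James can run Bob's decoder on $\z/2$ and obtain a list that contains the message with probability $1-o(1)$.

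Fix any attacks $\mathsf A_1,\dots,\mathsf A_M$. James pads his list to size $L$, picks an entry $m'$ uniformly, and uses $\mathsf A_{m'}$. This shows that
\[
\frac1M\sum_me(m,\mathsf A_m)\le L\,P_{\mathrm{avg}}+o(1),
\]
uniformly in the attacks. Hence $\frac1M\sum_m\sup_{\mathsf A}e(m,\mathsf A)\to0$. Keeping the better half of the messages gives $P_{\max}\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}\label{sec:cor}

The first condition reads $\lambda\le2(1-N/P)$. For $\lambda\le1$ use~\eqref{eq:order}. Otherwise $x=P/N>2$, and $b=\lambda-1\le1-2/x$. Then $\kappa\ge x-2+2/x$, which exceeds both $x-2$ and $1/2$. Thus $\kappa^2\ge(x-2)/2\ge b/(1-b)$, and~\eqref{eq:ldcond} holds with $\gamma=b$.

The second condition reads $2(P+N)\le\sqrt N$. With $N\le P$ it forces $N\le1/16$. So $\alpha\le1/4$ and $\ell=N/(1-2\alpha)\le2P$. Further,
\[
0<\frac1a=\frac{P+N}{\alpha}-2P\le\frac{\sqrt{1+P}}2-2P\le\frac12-\frac{7P}4 ,
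\]
so $a\ge2+7P$. By~\eqref{eq:agt1} we are in region~\eqref{eq:region}. Finally $a(a-2-P)\ge12P\ge\ell$, which is equivalent to $\Theta\ge1$. Theorem~\ref{thm:main} gives $\Cmax(0)=\frac12\ln(V/N)$.\hfill$\blacksquare$

\section{Theorem~\ref{thm:main}: Achievability}\label{sec:ach}

Let $0\le\Rkey\le C_J$ and $0<R<\Rmy-C_J+\Rkey$. Choose $\chi\in(0,1)$ with
\begin{equation}\label{eq:chi}
R+C_J-\Rkey<-\tfrac12\ln(1-\chi^2)<\Rmy .
\end{equation}
For each small $\varepsilon>0$ and all large $n$, we construct a code with $P_{\max}\le9\varepsilon$. Letting $\varepsilon\to0$ slowly then proves the lower bound.

\subsection{Coding scheme}

Put $P'=P-\varepsilon$, $D=P'/(1+P')$ and $H=\lceil e^{n(C_J-\Rkey+\varepsilon)}\rceil$. In general we use $K=n^2\lceil e^{n\Rkey}\rceil$ keys. If $N<P/(1+P)$, we take $\varepsilon$ so small that $N<D$, and we use $K=\lceil e^{n\Rkey}\rceil$. For $\Rkey=0$ this means no key.

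\noindent\textbf{Codebook.} Draw $x(m,k,h)\sim\mathcal N(0,P'I_n)$ independently, for all messages $m$, keys $k$ and $h\le H$.

\noindent\textbf{Encoder.} Alice picks $h$ uniformly and sends $x(m,k,h)$. If this vector violates her power constraint, she sends $0$.

\noindent\textbf{Decoder.} Bob outputs $m$ if it is the only message with a codeword $x=x(m,k,h)$ such that $\|y-x\|\le\sqrt{nN}$ and $\cos(x,y)\ge\chi$.

\subsection{Error events}

For a random codeword, James's observation has density $p_0=\varphi_{1+P'}$, and the posterior law of the codeword is $\pi_z=\mathcal N(Dz,DI_n)$. Its density with respect to the prior is $\Lambda(x,z)=\varphi(z-x)/p_0(z)$. Call $(x,z)$ \emph{typical} if
\[
n(P-2\varepsilon)\le\|x\|^2\le nP,\qquad \|z\|^2\le n(1+P),\qquad \Lambda(x,z)\le e^{nC_J}.
\]
A random codeword and its observation are typical with probability $1-o(1)$.

Let $\mathcal S$ be a $1$-net of the ball of radius $\sqrt{nN}$, of size $e^{O(n\ln n)}$. Say that $x'$ \emph{threatens} $y$ if $\|y-x'\|\le\sqrt{nN}+1$ and $\cos(x',y)\ge\chi-\varepsilon$. For $s\in\mathcal S$, let $B_{m,k}(z,s)$ be the set of $x$ such that
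\begin{itemize}
\item $\ip{x-Dz}{s}<-\varepsilon n$, or
\item some $x(m',k,h')$ with $m'\ne m$ threatens $x+s$.
\end{itemize}

Suppose that $(x,z)$ is typical, that James sends $s'$ with nearest net point $s$, and that $x\notin B_{m,k}(z,s)$. We claim that Bob decodes correctly. Write $\ip x{s'}=-ntP$. Since $D\|z\|\|s\|\le n\alpha P$, we have $t\le\alpha+2\varepsilon/P$ for large $n$. For $y=x+s'$,
\[
\cos(x,y)\ge\frac{P(1-t)-2\varepsilon}{\sqrt{P\,(P+N-2tP)}} .
\]
At $\varepsilon=0$ the right-hand side decreases in $t$ for $t<N/P$, and $\alpha<N/P$ in region~\eqref{eq:region}. Its value at $t=\alpha$ is $\sqrt{1-e^{-2\Rmy}}>\chi$. As $t$ is bounded, the true codeword passes Bob's tests when $\varepsilon$ is small. Also $\|y\|\ge\ip xy/\|x\|=\Omega(\sqrt n)$. So any codeword that passes the tests threatens $x+s$, and no other message passes. This proves the claim.

\subsection{The probability of error}

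Fix $m$, $z$ and $s\in\mathcal S$. Let $g(x')=\pi_z\{x:\ x'\text{ threatens }x+s\}$, and
\[
\Sigma=\frac1K\sum_{m'\ne m}\sum_{k,h}g\big(x(m',k,h)\big).
\]
By Fact~\ref{fact:cap} and~\eqref{eq:chi}, for small $\varepsilon$,
\[
\E\Sigma\le MH\big(1-(\chi-\varepsilon)^2\big)^{(n-1)/2}\to0 .
\]
Each term $g/K$ is at most $n^{-2}$. This is clear if $K\ge n^2$. If $N<D$, it holds because every ball of radius $\sqrt{nN}+1$ has exponentially small $\pi_z$-measure. Fact~\ref{fact:chernoff} gives $\Prob(\Sigma>2\varepsilon)\le e^{-\varepsilon n^2/3}$.

Now condition on the codewords of the other messages, and suppose that $\Sigma\le2\varepsilon$. With $x=x(m,k,h)$ in the summand, let
\[
F_m(z,s)=\frac1{KH}\sum_{k,h}\Lambda(x,z)\,\mathbf 1\{(x,z)\text{ typical},\ x\in B_{m,k}(z,s)\}.
\]
The terms are independent, and each contributes at most $e^{-\varepsilon n}$. Their total mean is at most $\frac1K\sum_k\pi_z(B_{m,k}(z,s))\le\Sigma+o(1)\le3\varepsilon$. By Fact~\ref{fact:chernoff} again, unconditionally,
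\[
\Prob(F_m(z,s)>6\varepsilon)\le2e^{-\varepsilon n^2/3}.
\]
Since always $F_m\le e^{nC_J}$,
\[
\E\sum_m\int p_0(z)\Big(\max_{s\in\mathcal S}F_m(z,s)-6\varepsilon\Big)_+dz\le2M|\mathcal S|\,e^{nC_J-\varepsilon n^2/3}\to0 .
\]
So with high probability $\int p_0\max_sF_m\le7\varepsilon$ for every $m$. By the claim above, this integral bounds the probability of a typical pair and an error, under every attack on $m$.

For message $m$, the probability of an atypical pair is an average of $KH\ge e^{\varepsilon n}$ independent variables in $[0,1]$ with mean $o(1)$. By Fact~\ref{fact:chernoff}, with high probability it is at most $2\varepsilon$ for every $m$. Hence some codebook has $P_{\max}\le9\varepsilon$.\hfill$\blacksquare$

\section{Theorem~\ref{thm:pos}: Positive rates up to $N=P+\sigma^2$}\label{sec:positivity}

By~\eqref{eq:crand} and~\eqref{eq:order}, it suffices to bound $\CLmax$ from below when $N=P+t$ and $|t|<1$. Fix $0<h<(1-t)/2$. Choose $Q$ large, $\eta>0$ small, and then $\phi>0$ small, so that $2\phi Q<P$ and
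\begin{equation}\label{eq:tag}
\rho_1:=\frac Q{(1+Q)(1+\eta)}>|t|,\qquad \frac{\rho_1-t-\phi Q}{2\sqrt{\rho_1}}-\sqrt{\phi Q}>h .
\end{equation}

\noindent\textbf{Coding scheme.} For each message $m$, independently draw a uniformly random unit vector $e_m$, and a uniformly random subspace of $e_m^\perp$ of dimension $\lfloor\phi n\rfloor$. Let $\Pi_m$ be the projection onto this subspace. Alice privately draws $\g\sim\mathcal N(0,Q\Pi_m)$ and sends
\[
\x=\sqrt{n(P-2\phi Q)}\,e_m+\g .
\]
Here $\frac1n\|\x\|^2\simeq P-\phi Q$. If $\x$ violates her constraint she sends $0$ instead, which changes the error probability by $o(1)$. For $y\ne0$, Bob lists every $m$ for which
\[
\|\Pi_my\|^2\ge(1+\eta)\phi\|y\|^2\qquad\text{or}\qquad\cos(e_m,y)\ge h/\sqrt P .
\]

\noindent\textbf{The true message is listed.} Given $m$, $\z$ and $\s$, the vector $\Pi_m\y$ is Gaussian with covariance $\frac Q{1+Q}\Pi_m$. Its norm is stochastically smallest when its mean is zero. So, uniformly over messages and attacks,
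\[
\tfrac1n\|\Pi_m\y\|^2\gtrsim\phi\,\frac Q{1+Q}.
\]
If the first test fails, then $\rho=\|\y\|^2/n\gtrsim\rho_1$. James's constraint $\|\y-\x\|^2\le nN$ gives $\frac2n\ip{\x}{\y}\gtrsim\rho-t-\phi Q$. By Cauchy--Schwarz, $\frac1n\ip{\g}{\y}\lesssim\sqrt{\phi Q\rho}$. Therefore
\[
\sqrt{P-2\phi Q}\,\cos(e_m,\y)\gtrsim\frac{\rho-t-\phi Q}{2\sqrt\rho}-\sqrt{\phi Q}.
\]
The right-hand side increases in $\rho$ for $\rho>|t|$. By~\eqref{eq:tag}, the probability that both tests fail tends to zero.

\smallskip
\noindent\textbf{The list is bounded.} Relax the tests by replacing $\eta$ with $\eta/2$ and $h$ with a smaller $h'>0$. For a fixed unit vector, a given message passes the first relaxed test with probability at most $e^{-c_1n}$. This is the usual tail bound for random projections, and $c_1>0$ depends only on $\phi$ and $\eta$. By Fact~\ref{fact:cap}, the message passes the second with probability at most $e^{-(n-1)h'^2/(2P)}$.

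Let $R<c_2=\min\{c_1,h'^2/(2P)\}$. More than $L$ messages pass with probability at most $e^{-n(L+1)(c_2-R-o(1))}$. Take a net of the unit sphere with a small constant mesh. It has $e^{O(n)}$ points, and a message listed for $y$ passes a relaxed test at the point nearest to $y/\|y\|$. For a large constant $L$, a union bound gives a code whose lists all have size at most $L$. Hence
\[
\CLmax\ge\min\{c_1,\ h^2/(2P)\}>0 .
\]

\noindent\textbf{High SNR.} Let $P\to\infty$ with $t$ fixed. The parameters in~\eqref{eq:tag} can be kept fixed, and $h<(1-t)/2$ is arbitrary. So $\liminf P\,\CLmax\ge(1-t)^2/8$. On the other hand $1/\alpha-1\sim(1-t)/(2P)$, so that
\[
\Rmy=\tfrac12\ln\big(1+P(1/\alpha-1)^2\big)\sim\frac{(1-t)^2}{8P}.
\]
Together with~\eqref{eq:order}, this completes the proof.\hfill$\blacksquare$

\begin{remark}
Private randomness is indispensable here. Suppose that $N\ge P$ and $4N>P+\sigma^2$. The proof of Lemma~\ref{lem:avg} turns a deterministic bounded-list code with vanishing average error into one with vanishing maximal error. But a jammer who knows the message can cancel a deterministic codeword. Such codes therefore have rate zero. For list decoding, this confirms the suggestion in~\cite{zvjs} that private randomness may raise the achievable rate.
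\end{remark}

\section{Concluding remarks/future directions}\label{sec:conclusion}

Against a myopic jammer, the uniformity of the message is a resource. Where $\Theta\ge1$, Alice must replace it with exactly $C_J$ nats per symbol, taken from the key or from her rate. Several questions remain.

\begin{enumerate}
\item The capacity between the regimes of Corollary~\ref{cor:two} is open, except where the sharper conditions of Theorems~\ref{thm:main} and~\ref{thm:ld} apply. We expect that in part of this band it is best to superpose a deterministic codeword and a weaker binned codeword. We have not proved this.
\item The last term in the denominator of $\Theta$ comes from Lemma~\ref{lem:leak}. We do not know whether it can be removed.
\item Under average error, Theorem~\ref{thm:ld} covers bounded lists only. It would be of interest to extend it to polynomial lists and logarithmic keys.
\item Theorem~\ref{thm:pos} identifies the capacity for $N\ge P$ only to first order at high SNR. Its code conveys information through the covariance of private noise, and an exact formula would have to account for this.
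\item The attack uses Gaussian noise in an essential way. An analogue for discrete myopic channels would be of interest.
\end{enumerate}

\appendices
\section{Proof of Lemma~\ref{lem:drift}}

\noindent\textbf{Concentration of overlaps.} Let $\mathbf a$ be a fixed linear combination of $\x$ and $\w$. Let $\mathbf h_t$ be $\cF_t$-measurable, with $\sup_t\E\|\mathbf h_t\|^2=O(n)$. We first show that
\begin{equation}\label{eq:overlap}
\int_0^1\E\big|\ip{\mathbf a-\E[\mathbf a|\cF_t]}{\mathbf h_t}\big|\,dt=O(n^{3/4}).
\end{equation}
The process $(\bz_r-\frac rt\bz_t)_{r\le t}$ is independent of $(\x,\w,\bz_t)$. So conditioning $(\x,\w)$ on $\cF_t$ is the same as conditioning on $\bz_t$. This is a Gaussian observation of $\x$ at SNR
\[
\gamma(t)=\frac t{1+Q(1-t)},\qquad\text{and}\quad\gamma'(t)\ge\frac1{1+Q}.
\]
By Fact~\ref{fact:cov}, $\Gamma_t=\operatorname{Cov}(\x|\cF_t)$ satisfies $\int_0^1\E\operatorname{tr}\Gamma_t^2\,dt=O(n)$. Hence $\int_0^1\E\|\Gamma_t\|_{\mathrm{op}}\,dt=O(\sqrt n)$.

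Given $\x$ and $\cF_t$, the vector $\w$ is Gaussian, with mean $\gamma(t)(\sqrt{1+Q}\,\bz_t/t-\x)$ and covariance $(1-\gamma(t))I_n$. It follows that $\|\operatorname{Cov}(\mathbf a|\cF_t)\|_{\mathrm{op}}=O(1+\|\Gamma_t\|_{\mathrm{op}})$. The integrand in~\eqref{eq:overlap} is at most
\[
\big(\E\|\operatorname{Cov}(\mathbf a|\cF_t)\|_{\mathrm{op}}\big)^{1/2}\big(\E\|\mathbf h_t\|^2\big)^{1/2},
\]
and Cauchy--Schwarz in $t$ gives~\eqref{eq:overlap}.

\smallskip
\noindent\textbf{Part (a).} We have $p_{\z}(\z)=(1+Q)^{-n/2}\varphi(\bz)f(\bz)$. By Fact~\ref{fact:follmer}, $\frac1n\ln f(\bz)\simeq\Delta$. Therefore
\[
\iota_1\simeq\frac1n\ln\frac{\varphi(\w)}{p_{\z}(\z)}\simeq\frac12\ln(1+Q)+\frac{\|\bz\|^2-\|\w\|^2}{2n}-\Delta .
\]
Now use $\frac1n\|\bz\|^2\simeq(1+P)/(1+Q)$ and $\frac1n\|\w\|^2\simeq1$.

\smallskip
\noindent\textbf{Part (b).} The first claim is~\eqref{eq:overlap} with $\mathbf a=\bu$ and $\mathbf h_t=\bv_t$. The second is Jensen's inequality.

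\smallskip
\noindent\textbf{Part (c).} Since $\bv_t$ is a martingale, $\E[\bz|\cF_t]=\bz_t+(1-t)\bv_t$. Apply~\eqref{eq:overlap} with $(\mathbf a,\mathbf h_t)=(\bz,\bv_t)$, and then with $(\bu,\bz_t)$. This gives
\[
\frac1n\ip{\bz}{\vb}\simeq\frac1n\int_0^1(1-t)\|\bv_t\|^2dt+\frac1n\int_0^1\ip{\bz_t}{\bu}\,dt .
\]
The bridge is independent of $\bu$, so the last term is
\[
\simeq\frac{\ip{\bz}{\bu}}{2n}=\frac{\ip{\x+\w}{\x-Q\w}}{2n(1+Q)}\simeq\frac{P-Q}{2(1+Q)} .
\]

\noindent\textbf{Part (d).} If $Q=0$, then given $\x$ the vector $\bz_\gamma$ has law $\mathcal N(\gamma\x,\gamma I_n)$. So
\[
\imath(\x;\bz_\gamma)=\ip{\x}{\bz_\gamma}-\tfrac\gamma2\|\x\|^2-\ln f_\gamma(\bz_\gamma).
\]
By~\eqref{eq:iota} and Fact~\ref{fact:follmer},
\[
\iota_\gamma\simeq\gamma\Big(\frac P2-\frac1{2n}\int_0^1\|\bv_{\gamma t}\|^2dt\Big).
\]
Next, $\|\bv_t\|^2\ge\|\bv_{\gamma t}\|^2+2\ip{\bv_t-\bv_{\gamma t}}{\bv_{\gamma t}}$. The last inner product equals $\E[\ip{\bu-\bv_{\gamma t}}{\bv_{\gamma t}}\mid\cF_t]$, so by~\eqref{eq:overlap} its expected absolute value integrates to $O(n^{3/4})$. Thus $\frac1{2n}\int_0^1\|\bv_{\gamma t}\|^2dt\lesssim\Delta$, and $\iota_\gamma\gtrsim\gamma(P/2-\Delta)\simeq\gamma\iota_1$.\hfill$\blacksquare$

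\end{document}
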